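# Decentralized Fictitious Play Can Fail to Assign Targets, and Predicting Its Success Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized fictitious play (DFP) in the target assignment game, where $N$ agents choose among $N$ targets and an agent is paid only if it is alone at its target. Every one-to-one assignment is a strict Nash equilibrium (NE), and every maximal improvement path ends at one. Known guarantees for DFP cover this game only when it is close to a potential game. We prove that no general guarantee is possible. On an open set of distances and initial estimates, DFP leaves a constant fraction of the targets uncovered forever, over every admissible communication network. We also prove that deciding whether DFP settles on an assignment is PSPACE-hard, and that settling can take a number of rounds doubly exponential in $N$. All results hold for standard fictitious play (FP) as well.

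## I. Introduction

Fictitious play is a basic rule for coordinating autonomous agents. It converges to the set of Nash equilibria in potential games [4], and to approximate equilibria in near-potential games [5]. Aydın, Arefizadeh and Eksin [1], [2] extended the latter guarantee to agents that communicate over a time-varying network. Their test problem is target assignment with agent-specific distances. This is a congestion game with player-specific payoffs [6], and it also models channel selection with collisions [7]. In all their experiments, DFP ends at an exact one-to-one assignment, which is more than the theory promises.

It is natural to ask whether DFP solves this problem for all distances. The game has no improvement cycles, and alternating FP converges in nondegenerate two-player ordinal potential games [8]. With random inertia and fading memory, DFP reaches an assignment almost surely [3]. The classical examples of nonconvergence [9], [10] choose the entries of a bimatrix game freely. So do the exponential lower bounds in [11], [12], and the doubly exponential bound in [13] writes an exponentially long path into the payoff table. A target assignment game offers no such freedom. It is described by $N^2$ numbers, and agents interact only by colliding.

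We show that the answer is negative. For every $N\ge28$, there is an open set of instances on which at least $\lfloor N/28\rfloor$ targets are uncovered in every late round, and the empirical frequencies do not approach the set of equilibria (Theorem 1). Moreover, DFP in a target assignment game can iterate any Boolean circuit, and it settles on an assignment exactly when the circuit halts (Theorem 2). Unless $\mathrm P=\mathrm{PSPACE}$, no efficiently checkable condition characterizes the instances that DFP solves.

The construction has a clock, which passes a collision around a ring, and a memory, which computes with vacancy chains of the kind studied in matching markets [14]. As in Shapley's example [9], successive phases grow geometrically. Other game dynamics have been made to compute in [15], [16]. Our instances use very unequal distances and a nonuniform prior, so they do not contradict the theorem or the experiments of [1].

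## II. Target Assignment Games

There are $N$ agents and $N$ targets. Agent $i$ has a distance $d_{ik}>0$ to target $k$, and we call $\rho_i(k)=1/d_{ik}$ its *value* for $k$. In [1], each agent measures distances to its own noisy estimates of the target locations, so any positive matrix $d$ can occur.

**Definition 1 (Target Assignment Game).** Each agent selects one target. Agent $i$ receives $\rho_i(k)$ if it is the only agent selecting $k$, and $0$ otherwise. Against mixed strategies, its utility is
$$u_i(k,\sigma_{-i})=\rho_i(k)\prod_{j\ne i}\big(1-\sigma_j(k)\big).\tag{1}$$

We call the product in (1) the *availability* of $k$ to $i$. An *assignment* is a bijection between agents and targets. A profile is a $\delta$-NE if no agent can gain more than $\delta$ by deviating.

**Lemma 1.** *The pure NE are the assignments, and they are strict. Every improvement path is finite. For almost every $d$, there are finitely many NE.*

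*Proof.* A profile with a collision has an empty target, which gives the first claim. An improving move goes to an empty target. It increases lexicographically the pair formed by the number of occupied targets and $\sum_i\log\rho_i(a_i)$.

The opponents of an agent have total mass $N-1$, so equilibrium utilities are positive. At an equilibrium with supports $S_i$, the ratios of the values $\rho_i(k)$, $k\in S_i$, are therefore rational functions of $\sigma$. This defines a semialgebraic map between spaces of the same dimension $\sum_i(|S_i|-1)$, and almost all fibers of such a map are finite. ∎

## III. Decentralized Fictitious Play

Let $f_{i,t}$ be the empirical frequency of the actions of agent $i$ in rounds $1,\dots,t$. Agent $i$ holds an estimate $\upsilon^i_{j,t}$ of $f_{j,t}$, starting from an input $\upsilon^i_{j,0}$. In round $t$, it selects
$$a_{i,t}\in\arg\max_k u_i(k,\upsilon^i_{-i,t-1}),$$
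with arbitrary tie-breaking. It then sets $\upsilon^i_{i,t}=f_{i,t}$ and $\upsilon^i_{j,t}=\sum_l w^i_{jl,t}\upsilon^l_{j,t-1}$ for $j\neq i$. We use the network assumptions of [1].

**Assumption 1.** The edges that appear infinitely often form a connected graph, and each of them appears in every window of $T_B$ rounds.

**Assumption 2.** The weights $w^i_{jl,t}$ sum to one over $l$. They are at least $\eta>0$ if $l$ is $i$ or a current neighbor of $i$, and zero otherwise.

We call such networks and weights *admissible*, and we put $\Lambda=\lceil NT_B\eta^{-NT_B}\rceil$.

**Lemma 2.** *The estimate $\upsilon^i_{j,t}$ is a convex combination of $f_{j,1},\dots,f_{j,t}$ and the initial estimates of $j$. The initial estimates have total weight at most $\Lambda/t$, and $\|\upsilon^i_{j,t}-f_{j,t}\|_\infty\le\Lambda/t$.*

*Proof.* Unroll the update as a random walk from $i$, backward in time, stopped at $j$ or at time $0$. In any $NT_B$ steps it stops with probability at least $\eta^{NT_B}$, so its length $r$ has mean at most $\Lambda$. Now use Markov's inequality and $\|f_{j,t}-f_{j,t-r}\|_\infty\le r/t$. ∎

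We use no other property of the network. The lemma also holds for standard FP, where $\upsilon^i_{j,t}=f_{j,t}$ for $t\ge1$.

## IV. Nonconvergence of DFP in Target Assignment Games

### A. Preliminaries

In our games each agent *lists* a few targets with stated values. Unlisted targets have *nominal* value $0$, and receive a tiny positive value in Section IV-C. We fix a small absolute constant $\varepsilon$, and then take $h$ much smaller. We write $a\asymp b$ if $a/b$ lies between positive absolute constants.

The *memory* consists of equally many agents and targets, with an assignment between them.

**Definition 2 (Lift).** To *lift* an agent $p$, remove it from its target, which becomes the vacancy. The *ratio* of any other agent is its value for its current target divided by its value for the vacancy. While some ratio is below $1$, the agent with the smallest ratio moves in, and its old target becomes the vacancy. Finally, $p$ takes the last vacancy.

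A lift is *trivial* if no agent other than $p$ moves. It is *regular* if the following hold for the agents other than $p$.

1. At most two of them move.
2. When an agent with ratio $\theta$ moves, all others that have not yet moved have ratio greater than $\max\{\theta,1/2\}$. At the last vacancy, all ratios are greater than $1$.
3. A mover values each later vacancy at most as much as the target it left.

Repeating a regular lift at once gives a trivial, regular lift.

Let $F:\{0,1\}^m\to\{0,1\}^m$ be a Boolean circuit of size $|F|\ge m$. Let $\mathrm{time}(F)\le\infty$ be the least $j$ for which the first bit of $F^j(0)$ is $1$. We may assume that this bit then stays $1$. Deciding whether $\mathrm{time}(F)<\infty$ is PSPACE-hard, since $F$ can be the transition map of a space-bounded machine.

Take three copies of $F$, indexed modulo $3$, each reading the outputs of the previous one. Build them from NOR gates, each with one or two distinct inputs and at most two readers. Add to copy $0$ a *halting gate* $*$, which has no readers and computes the first output bit.

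For each gate $v$, create agents $b_v,c_v$ and targets $H_v,L_v$. For each wire $e$ out of $v$, create an agent $m_e$ and a target $P_e$. The largest value of each of these agents on the memory is $\varepsilon^6$, and their lists are as follows.

- Agent $c_v$ lists $L_v$ and $H_v$, with values in proportion $0.8:1$.
- Agent $m_e$ lists $L_v$ and $P_e$, with values in proportion $0.5:1$.
- Let $e_1,e_2$ lead from $v$ to its readers $g_1,g_2$, in the order in which these are evaluated after $v$. Agent $b_v$ lists the *ladder*
$$L_v,\ H_{g_1},\ P_{e_1},\ H_{g_2},\ P_{e_2},\ H_v,$$
with absent readers omitted. Each value is $0.5$ times the next, except that the factor below $H_g$ is $0.6$ if $v$ is the first input of $g$ and $0.7$ if it is the second.
- For each input $v'$ of $v$, agent $b_v$ also lists $L_{v'}$, at half its value for $L_v$.

Finally, delete $L_*$ from the list of $b_*$.

Gate $v$ is *off* if $b_v,c_v,m_e$ are at $H_v,L_v,P_e$. It is *on* if $c_v$ is at $H_v$, and $b_v$ is either at $L_v$ or at some $P_e$ whose agent $m_e$ is at $L_v$. Initially all gates are off.

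To *evaluate* $g$, lift $b_g$, and then lift $m_e$ for each incoming wire in order. To *reset* $v$, lift $c_v$. The *program* evaluates copy $j$ and then resets copy $j-1$, both in topological order, for $j=0,1,2$. It never resets $*$, and it lifts each agent at most once. We repeat the program cyclically.

**Lemma 3.** *Call a lift of $b_*$ halting if its last vacancy is $L_*$. All lifts up to and including the first halting lift are regular. Before that lift, $L_*$ is never vacated and the lifted agent always lists the last vacancy. A halting lift occurs if and only if $\mathrm{time}(F)<\infty$, and it is preceded by at least $\mathrm{time}(F)$ lifts.*

*Proof.* We maintain the following invariant. When $g$ is evaluated, it is off, and for each input $v$ that is on, $b_v$ is on the rung just below $H_g$.

Lift $b_g$. If all inputs are off, only $c_g$ wants $H_g$. It moves, and $b_g$ takes $L_g$, so $g$ turns on. For $g=*$, this is the halting lift.

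Otherwise, let $v$ be the first input that is on. Then $b_v$ has the smallest ratio, $0.6$ or $0.7$, and moves to $H_g$. If it leaves a target $P_e$, then $m_e$ returns there. Agent $b_g$ takes $L_v$.

Now lift the agents of the incoming wires.

- For an input that is off, the lift is trivial.
- For $v$, agent $b_v$ climbs one rung. Agent $b_g$, whose ratio is at most $1/4$, returns to $H_g$, and the lifted agent takes $L_v$.
- For a second input $v'$ that is on, $b_{v'}$ climbs two rungs. The previous wire agent, if any, returns, and the lifted agent takes $L_{v'}$.

Thus $g$ computes the NOR of its inputs, and the invariant is preserved.

When $v$ is reset, its inputs are already off. If $v$ is off, the lift is trivial. Otherwise, $b_v$ moves to $H_v$, the displaced wire agent returns, and $c_v$ takes $L_v$.

In each case the three conditions of regularity follow from the listed values. The copies therefore compute $F(0),F^2(0),\dots$ in turn. ∎

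### B. Analysis of the Clock

Let the program have $\ell$ lifts, and put $R=3\ell\ge6$. For $n\in\mathbb Z_R$, create agents $x_n,y_n,z_n$ and targets $A_n,B_n,C_n$ with the values below, where $\alpha=\frac{256}{3125}(1+\varepsilon^4/2)$.

| Agent | First target | Second target | Third target |
|---|---|---|---|
| $x_n$ | $A_n:\ 1$ | $A_{n+2}:\ \alpha$ | $B_n:\ \alpha\varepsilon^4$ |
| $y_n$ | $A_n:\ 1$ | $B_n:\ 2\varepsilon^5$ | $C_n:\ \varepsilon^5$ |
| $z_n$ | $A_n:\ 1$ | $C_n:\ (1+h)\varepsilon^7$ | $A_{n+3}:\ \varepsilon^7$ |

One memory agent $p_n$ also lists $A_n$, with value $1$. The agents $p_2,p_5,p_8,\dots$ are those lifted by the program, in order. Every other $p_n$ is a new *dummy*, with a private memory target of value $\varepsilon^6$. If $b_*=p_{n+2}$, then $b_*$ also lists $C_{n-2}$ with value $\varepsilon^6/8$, and $z_n$ lists $L_*$ with value $\varepsilon^7/2$.

We also allow the *bare clock*, which has $R=6$, six dummies and no circuit. Clock and memory agents and targets are called *main*.

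At the start of stage $n$, the profile $\pi_n$ places $x_m,y_m,z_m$ at $A_{m+2},B_m,C_m$, with these exceptions:

- for $m=n-2$ and $m=n-1$, agent $x_m$ is at $B_m$ and $y_m$ is at $C_m$;
- agents $z_{n-3},z_{n-2},z_{n-1}$ are at $A_n,A_{n+1},A_{n-1}$.

The profile also includes the current memory assignment. Thus $C_{n-3}$ is empty, while $x_{n-3}$ and $z_{n-1}$ collide at $A_{n-1}$.

Stage $n$ will lift $p_{n+2}$ and $p_n$. One of them is a dummy, and the lift of $p_n$ is trivial, because $p_n$ is a dummy or repeats the last lift of the program. We shift indices so that $n=0$.

We first study the stage in continuous time $s\ge1$, with nominal values and $h=0$. The agents play $\pi_0$ during $[0,1]$, and frequencies are time averages over $[0,s]$. An agent that occupies a target during $[r,r']$ contributes to (1) the factor
$$1\ \ (s\le r),\qquad r/s\ \ (r\le s\le r'),\qquad 1-(r'-r)/s\ \ (s\ge r').\tag{2}$$

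**Lemma 4.** *For small $\varepsilon$, there is a best-response path with the following timetable, together with the moves made by other memory agents in the lift of $p_2$.*

| Time | Moves |
|---|---|
| $1$ | $z_{-3}:A_0\to C_{-3}$ |
| $1+O(\varepsilon^5)$ | $z_0,p_0,y_0$ enter $A_0$, in this order |
| $s_0=1+\varepsilon^4+O(\varepsilon^5)$ | $x_{-2}:B_{-2}\to A_0$ |
| $\tau$, where $5/4-\tau\asymp\varepsilon^2$ | $x_0:A_2\to A_0$ and $z_{-1}:A_{-1}\to A_2$ |
| $\tau(1+O(\varepsilon^5))$ | $z_2,p_2,y_2$ enter $A_2$, in this order |
| $2s_0$ | $y_{-2}:C_{-2}\to B_{-2}$ |
| $s_1\asymp\varepsilon^{-1}$ | $x_0:A_0\to B_0$ |
| $s_2,s_2'\asymp\varepsilon^{-5/3}$ | $y_0:A_0\to C_0$ and $y_2:A_2\to B_2$ |
| $s_3,s_3'\asymp\varepsilon^{-3}$ | $p_0$ and $p_2$ take their last vacancies |
| $\asymp\varepsilon^{-7}$ | $z_2:A_2\to C_2$ |

*The final profile is $\pi_1$. In a halting lift, $p_2$ goes to $C_{-2}$ instead, and $z_0$ goes to $L_*$ at a time of order $\varepsilon^{-7}$. The final profile is then an assignment.*

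*Best responses are unique, with three exceptions. A switching agent is tied between its two targets at its switching time. Agent $z_{-3}$ is tied between $A_0$ and $C_{-3}$ until the first entry into $A_0$. Agents $x_{-3}$ and $z_{-1}$ have zero utility everywhere until $\tau$.*

*Proof.* A target whose initial occupant never leaves has zero availability to all other agents, so we disregard it as an alternative.

*Step 1: entry into $A_0$.* After $j$ entries, the availability of $A_0$ to a potential entrant is a constant times $(s-1)/s^{j+1}$. For $j\le4$ this increases on $(1,5/4)$. Agents $z_0,p_0,y_0,x_{-2}$ enter when it reaches, respectively, $\varepsilon^7$, a number of order $\varepsilon^6$, $2\varepsilon^5$ and $\varepsilon^4$. Their own utilities at $A_0$ keep increasing until $\tau$.

After these four entries, the availability is
$$G(s)=\Pi\,\frac{s-1}{s^5},\qquad \Pi=1+\varepsilon^4+O(\varepsilon^5),$$
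where $\Pi$ is the product of the entry times. The function $(s-1)/s^5$ has a nondegenerate maximum $256/3125$ at $5/4$. Hence $G$ first crosses $\alpha$ at a time $\tau$ with $5/4-\tau\asymp\varepsilon^2$, and $x_0$ enters then.

Agent $y_{-2}$ compares $\varepsilon^5$ with $2\varepsilon^5(1-s_0/s)$, so it moves at $2s_0$.

*Step 2: entry into $A_2$.* Agent $z_{-1}$ has zero utility elsewhere, so it enters at $\tau$ and stays. Agents $z_2,p_2,y_2$ follow as in Step 1. With $r=s/\tau$, the availability to $x_2$ is then
$$\Pi'\,\frac{r-1}{r^5}<\alpha,\qquad \Pi'=1+O(\varepsilon^5).$$
Once $y_2$ leaves, it is at most $\tau/s<\alpha$. So $x_2$ never moves. The difference between $\Pi$ and $\Pi'$ is what stops the disturbance from spreading around the ring at once.

*Step 3: agent $x_0$.* On $(\tau,5/4]$ it prefers $A_0$, since $G>\alpha$. From $5/4$ until $y_2$ leaves, its utility at $A_2$ is
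$$\alpha\Pi'(\tau/s)^4=G(s)\,\Pi'\,\frac{1-1/\tau}{1-1/s}<G(s),$$
because $5/4-\tau\gg\varepsilon^5$. Its utility at $B_0$ increases toward $\alpha\varepsilon^4$, and crosses the decreasing function $G$ once, at $s_1\asymp\varepsilon^{-1}$. After $y_0$ leaves $A_0$, or $y_2$ leaves $A_2$, that target has availability $O(\varepsilon^5)$ to $x_0$. So $x_0$ stays at $B_0$.

*Step 4: departures.* By (2), the availability of $A_0$ to one of its occupants is of order $s^{-4}$ on $[\tau,s_1]$. Between the departure at $s_j$ and the next one, it is of order
$$(s-s_j+1)/s^{5-j},\qquad j=1,2,3.\tag{3}$$
On $[s_j,10s_j]$ it is therefore at least a constant times its value at $s_j$. After $10s_j$, it has the form $cs^{-q}\prod_l(1-r_l/s)$, with $q\ge1$ and at most four factors, each with $r_l\le s/10$. It is then strictly decreasing.

Thus $y_0$ is still at $A_0$ at time $10s_1$. From then on, its utility $2\varepsilon^5s_1/s$ at $B_0$ is below its utility at $C_0$, which increases toward $\varepsilon^5$. It moves to $C_0$ when $s^{-3}\asymp\varepsilon^5$. In the same way, $p_0$ returns to its target when $s^{-2}\asymp\varepsilon^6$.

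For each of these two agents, the utility at $A_0$ keeps decreasing until the next departure. After that it is $O(\varepsilon^6)$ for $y_0$ and $O(\varepsilon^7)$ for $p_0$. So neither comes back.

The same argument applies at $A_2$, which starts with one occupant fewer. There $B_2$ and $C_2$ remain empty. Agents $y_2,p_2,z_2$ leave when $s^{-3}\asymp\varepsilon^5$, $s^{-2}\asymp\varepsilon^6$ and $s^{-1}\asymp\varepsilon^7$, respectively.

*Step 5: the agents that stay at $A_0$.* Multiplied by $s$, each function in (3) is unimodal or increasing. Its values at $s_1,s_2,s_3$ have orders $\varepsilon^3,\varepsilon^{10/3},\varepsilon^3$. Hence, for $s\ge\tau$, the availability to an occupant of $A_0$ is at least $c\varepsilon^{10/3}/s$.

The alternative $B_{-2}$ of $x_{-2}$ pays at most $2s_0\alpha\varepsilon^4/s$. The alternative $C_0$ of $z_0$ pays at most $\varepsilon^7s_2/s=O(\varepsilon^{16/3}/s)$. So both agents stay.

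In a halting lift, the utility of $z_0$ at $L_*$ increases toward $\varepsilon^7/2$. As in Step 4, it crosses the utility at $A_0$ once, at a time of order $\varepsilon^{-7}$.

*Step 6: the memory.* Suppose a memory target is vacated at time $r$. The agent with the smallest ratio $\theta\le0.8$ enters at time $r/(1-\theta)$. Afterward, the availability to competitors is
$$\Big(1-\frac rs\Big)\frac{r}{(1-\theta)s}\le\max\{\theta,1/2\}.$$
By regularity, no competitor enters. The mover earns more than its old value, so it neither returns nor takes a later vacancy.

The chain therefore follows Definition 2 and ends at a bounded time. When $p_2$ leaves $A_2$, the refilled targets have availability $O(\varepsilon^3)$, so it takes the last vacancy. Agent $b_*$ values its clock target $C$ at most half as much as any of its memory targets, and uses it only in a halting lift.

*Step 7: the remaining agents.* The indices $-3,\dots,2$ are distinct modulo $R$. The clock targets that are empty at some time are $A_0,A_2,B_{-2},B_0,B_2,C_{-3},C_{-2},C_0,C_2$. Three clock agents that list them remain to be checked.

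Agent $y_{-3}$ prefers $B_{-3}$ to $C_{-3}$. Agent $z_{-3}$ strictly prefers $C_{-3}$ once anyone has entered $A_0$. Agent $z_{-2}$ earns $\varepsilon^7$ at $A_1$, and at most $\varepsilon^7\max\{0,1-2s_0/s\}$ at $C_{-2}$.

Finally, after $\tau$ agent $x_{-3}$ has positive utility only at $A_{-1}$. ∎

We now return to discrete time and $h>0$. The factor $1+h$ eventually draws $z_{-2}$ to $C_{-2}$, which starts the next stage. The long wait before this move erases the errors of the current stage.

**Definition 3 (Accurate Play).** Play is *accurate* if, in each round $t+1$, each main agent selects a target that maximizes its nominal utility against $f_t$ up to an error $h^2$, and no other agent selects a main target.

**Definition 4 (Ready State).** Play is *ready* for stage $0$ at time $T\ge1/h$ if the following hold.

- (R1) The sum of $|f_{i,T}(k)-\mathbf 1\{\pi_0(i)=k\}|$ over all agents $i$ and main targets $k$ is at most $h^{3/4}$.
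- (R2) The number $\Delta=\sum_{j\ne z_{-3}}\big(f_{j,T}(C_{-3})-f_{j,T}(A_0)\big)$ lies in $[h,h+h^{3/2}]$.
- (R3) For each of $x_{-3}$ and $z_{-1}$, the nominal utility at $A_{-1}$ is at least $h^{3/2}$, and at least four times the nominal utility at any other target.

**Lemma 5.** *There is an absolute constant $h^*>0$ such that the following holds for $h\le h^*$. Suppose play is ready for stage $0$ at $T$ and is accurate afterward.*

1. *If the stage is not halting, play is ready for stage $1$ at some time $T'\in[T/h,3T/h]$, and every round between $T$ and $T'$ has a collision.*
2. *If the stage is halting, the main agents eventually play one assignment forever.*

*In both cases, main agents select only listed targets, and at some time in the stage $f_t$ has nominal regret greater than $0.08$ for some agent.*

*Proof.* Put $s=t/T$, and let $o(1)$ refer to $h\to0$. Only boundedly many agents move in a timetable, and their values come from a fixed finite set. By (R1), the total effect of the initial error on any utility is $o(1)$. All estimates below are therefore uniform over circuits. Fix $L$, depending only on $\varepsilon$, much larger than all times in the timetable.

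*The interval $1\le s\le L$.* We claim that each agent follows the timetable, except within $o(1)$ of its own switching times, when it uses only the two targets involved.

Suppose this holds up to $s$. Then all utilities are within $o(1)$ of those in Lemma 4. Frequencies change at bounded speed, so an agent with a unique best response at $s$ keeps it for an interval of length independent of $h$.

An agent that switches at $s$ uses only its two tied targets in such an interval. Its utilities do not depend on its own actions. Except at $\tau$, agents that switch simultaneously use disjoint pairs of targets. Its utility difference is thus within $o(1)$ of that in Lemma 4, which has a strict sign on each side of the switching time. So it switches within $o(1)$ of that time.

It remains to treat the degenerate comparisons. Let $a$ and $c$ be the total frequencies of the opponents of $z_{-3}$ at $A_0$ and $C_{-3}$. Its utility at $C_{-3}$ minus its utility at $A_0$ is
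$$\varepsilon^7\big[h-(c-a)+O\big((a+c)(a+c+h)\big)\big].\tag{4}$$
Entries into $A_0$ only increase this difference. By (R1) and (R2), it is at least $\varepsilon^7[h(1-1/s)-O(h^{3/2})]$. So $z_{-3}$ plays $C_{-3}$ from time $1+o(1)$ on.

Up to time $2T$, the utilities of $x_{-3}$ and $z_{-1}$ at $A_{-1}$ fall by a factor of at most $2$. Their utility at a target whose occupant stays rises by a factor of at most $1+o(1)$. Since $h^{3/2}\gg h^2$, condition (R3) gives the following.

> $(\star)$ Up to time $2T$, agent $x_{-3}$ stays. Agent $z_{-1}$ selects only its initial target or $A_2$, and does not select $A_2$ before $x_0$ first leaves it.

The utility of $x_0$ at $A_2$ is at most $\alpha$, and by $(\star)$ it is $\alpha-o(1)$ until $x_0$ first leaves. Its utility at $A_0$ is $G(s)+o(1)$. So it switches at $\tau+o(1)$. Agent $z_{-1}$ follows within $o(1)$, since its other utilities are $o(1)$. After $\tau$, both $z_{-1}$ and $x_{-3}$ have unique best responses. This proves the claim.

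At time $\tau$, the frequency of $z_0$ at $C_0$ is close to $4/5$, and its utility at $A_0$ is close to $64/625$. Its regret is therefore close to $256/3125>0.08$.

*The interval $s\ge L$.* While the final profile is played, the frequencies are within $O(1/s)$ of it. An agent that is alone earns $1-O(1/s)$ times its value, and targets occupied by others have availability $O(1/s)$. In the halting case this persists forever, which proves the second statement.

Otherwise, the only empty main target is $C_{-2}$, and only $z_0,x_{-2},z_{-2}$ need attention.

The availability of $A_0$ to $z_0$ and to $x_{-2}$ is at least $1/(2s)$. Their alternatives $C_0$ and $B_{-2}$ pay $O(\varepsilon^4/s)$, with an absolute constant. Their other alternatives pay at most $h^{3/4}/s$, by (R1). Hence they stay, and satisfy (R3), for all $s\le3/h$.

For $z_{-2}$, let $\Delta'$ be the analogue of $\Delta$. It equals $(2s_0+o(1))/s$, and the error term in (4) is $O(\Delta'(\Delta'+h))$. So $z_{-2}$ stays as long as $\Delta'>h+h^{3/2}$.

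Let $T'$ be the first later time at which this inequality fails. Then $T'=(2s_0+o(1))T/h$. One round multiplies $\Delta'$ by $1-1/T'$, so (R2) holds. The total deviation from $\pi_1$ is $O(h)$, so (R1) holds.

Finally, the collision at $A_0$ begins before the one at $A_{-1}$ ends, and it lasts through $T'$. ∎

The proof proceeds forward in time, so it applies for as long as play remains accurate. It uses (R3) only to obtain $(\star)$.

### C. Main Results

It remains to start the clock from round $1$. Put
$$h=\min\Big\{h^*,\frac1{100\Lambda}\Big\},\quad t_0=\Big\lceil\frac{8N\Lambda}{h^2}\Big\rceil,\quad t_1=\Big\lceil\frac{200\Lambda t_0}{h}\Big\rceil,\quad \kappa=\frac1{8t_1}.$$
Add four agents and four targets $S,V,W,Z$, all counted in $N$.

| Agent | Listed values | Initial estimate |
|---|---|---|
| $o_1$ | $S:1,\ \ Z:1,\ \ V:\kappa,\ \ W:\kappa/2$ | uniform on $\{V,W\}$ |
| $o_2$ | $S:1,\ \ V:\kappa,\ \ W:\kappa/2$ | uniform on $\{V,W\}$ |
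| $o_3$ | $V:1,\ \ C_{-3}:1-1/(2t_0)$ | $C_{-3}$ |
| $o_4$ | $W:1$ | $S$ |

Give $z_{-1}$ the value $\kappa$ for $Z$, with nominal value $0$. Set all remaining values to $\nu=\kappa^2$. The initial estimates are common to all agents. They place the main agents at $\pi_0$, except that $z_{-1}$ is at $Z$.

**Lemma 6.** *Over every admissible network, DFP in this game is accurate after time $t_0$, and it performs stages $0,1,2,\dots$ until a halting stage, if there is one. Agents $o_1,o_2,o_3,o_4$ eventually stay at $Z,S,V,W$.*

*Proof.* We argue by induction on the rounds. For $t\ge t_0$, Lemma 2 shows that estimated and nominal utilities of main agents differ by at most $N\Lambda/t+\kappa\le h^2/4$. Their choices are thus within $h^2/2$ of optimal. Accuracy in the statement refers to these choices until the time $T$ defined below. From $T$ on, we also show that no $o_j$ selects a main target.

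*Before stage $0$.* In round $1$, agents $o_1$ and $o_2$ select $V$. Hence every estimate at time $t$ gives each of them mass at least $1/(2t)$ on $V$. It follows that $o_3$ stays at $C_{-3}$ through round $t_0$. It also follows that $o_4$ selects $W$ up to time $t_1$, since $1/(4t^2)>\nu$.

Until $o_3$ moves, all main targets and $Z$ are believed to be fully occupied, so the main agents stay. Agents $o_1$ and $o_2$ use only $S,V,W$, one of which has estimated availability at least $1/3$.

For $2\Lambda\le t\le t_1$, the estimated mass of $o_4$ on $S$ is at most $1/2$. So $o_1$ and $o_2$ expect at least $1/(4t)>\kappa$ at $S$. In this period $o_2$ selects $S$, and so does $o_1$, at least until $z_{-1}$ leaves $Z$.

Each of them therefore selects $V$ at most $2\Lambda$ times. Agent $o_3$ then expects at least $1-6\Lambda/t$ at $V$, and selects $V$ from round $13\Lambda t_0$ on. Until that round, its frequency at $C_{-3}$ is at least $1/(13\Lambda)>2h$.

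Let $T$ be the first time at which this frequency is at most $h+h^{3/2}$. Then $13\Lambda t_0<T\le t_1/10$. Before $T$, the only main target that opens is $C_{-3}$. Agent $z_{-3}$ would lose at least $\varepsilon^7h^{3/2}$ by taking it, and all other main agents value it less than their own targets. So the main agents stay, and (R1) and (R2) hold at $T$, with $z_{-1}$ at $Z$.

*Stage $0$.* Property $(\star)$ holds directly. Agent $x_{-3}$ is alone. Up to time $2T$, agent $z_{-1}$ expects at least $\kappa/2>\nu$ at $Z$, and exactly $0$ at any target whose occupant has never left. So the proof of Lemma 5 applies.

Agent $z_{-1}$ leaves $Z$ at time $(\tau+o(1))T$. From time $3T$ on, $o_1$ expects at least $1/2$ at $Z$ and at most $3\Lambda/t$ at $S$, so it selects $Z$. From time $9T\le t_1$ on, $o_2$ expects at least $1/2$ at $S$. The four agents then prefer $Z,S,V,W$ by margins that are bounded below in time. Lemma 5 now applies to every later stage. ∎

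We can now state the two main theorems.

**Theorem 1.** *Fix $N\ge28$, $\eta$ and $T_B$. There is a nonempty open set of distances and initial estimates, with all utilities in $[0,1]$, on which the following hold for every admissible network and every tie-breaking rule.*

1. *From some round on, at least $\lfloor N/28\rfloor$ targets are selected by no agent in each round.*
2. *For infinitely many $t$, the empirical frequency $f_t$ is not a $1/13$-NE.*

*The same holds for standard FP.*

*Proof.* The bare clock with its four starting agents has $28$ agents and $28$ targets. Take $\lfloor N/28\rfloor$ disjoint copies. Give each leftover agent a private target of value $1$, at which the initial estimates place it. Set all other values to $\nu$.

No agent in Lemmas 5 and 6 selects a target of value $\nu$, so the lemmas apply to all copies at once. No copy halts. Each copy therefore has a collision, and hence an empty target, in every late round. The regret bound in Lemma 5 gives the second statement.

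For openness, note that there are finitely many action histories and graph sequences of length $t_1$. The corresponding weights range over a compact set, and the best-response correspondence has a closed graph. So, for a small enough perturbation, every DFP history of length $t_1$ is also a history of the unperturbed instance over some admissible network.

After $t_1$, the proof uses only accuracy and the fixed margins of the starting and leftover agents. Lemma 2 holds for all initial estimates, and accuracy was obtained with slack $h^2/2$. Both therefore survive a small perturbation. Finally, intersect the resulting neighborhood with the set where all $d_{ik}>1$. ∎

By Lemma 1, almost all of these games have finitely many equilibria, as assumed in [1]. Thus closeness to a potential game cannot be replaced there by the absence of improvement cycles.

The openness argument allows arbitrary small changes of the utilities. In particular, it covers the utilities $\gamma^{n_k-1}/d_{ik}$ for small $\gamma>0$, where $n_k$ is the number of agents at target $k$. These are ordinal potential games, since their logarithms form exact potential games.

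**Theorem 2.** *Given a circuit $F$, one can construct a target assignment game with $N=O(|F|)$ agents and a common initial estimate, in time polynomial in $|F|$, $T_B$ and $\log(1/\eta)$, such that the following hold for every admissible network and every tie-breaking rule.*

1. *If $\mathrm{time}(F)=\infty$, every late round has an uncovered target, and $f_t$ is not a $1/13$-NE for infinitely many $t$.*
2. *If $\mathrm{time}(F)<\infty$, DFP eventually plays one assignment forever, but it has a collision after round $2^{\mathrm{time}(F)}$.*

*Consequently, deciding whether DFP settles on an assignment is PSPACE-hard, as is deciding whether $f_t$ approaches the set of NE. There are instances on which DFP settles only after $2^{2^{\Omega(N)}}$ rounds. The same holds for standard FP.*

*Proof.* Use the game of Lemma 6, with $\varepsilon$ and $h^*$ rational and $\eta$ rounded down to a power of $2$. All its values have polynomial bit length, because $\log\Lambda$ is polynomial.

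By Lemmas 5 and 6, DFP performs one lift of the program in every three stages. By Lemma 3, it reaches a halting stage if and only if $\mathrm{time}(F)<\infty$. At least $\mathrm{time}(F)$ stages come first, and each more than doubles the round number. This proves both statements and the hardness claims.

For the lower bound, let $F$ be an $m$-bit counter whose first bit is the most significant. It has size $O(m)$, and $\mathrm{time}(F)=2^{m-1}$. ∎

## V. Conclusion

We showed that DFP does not solve the target assignment game in general. It can sustain collisions forever on an open set of instances, it can need doubly exponentially many rounds when it succeeds, and its success is PSPACE-hard to predict. These failures occur even with perfect information, so better communication cannot remove them. A guarantee for all distances requires a change in the decision rule, such as the inertia and fading memory used in [3]. It remains open whether DFP can fail from the uniform prior, or when all agents measure Euclidean distances to the same target locations.
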